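\documentclass[a4paper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Memoryless Newton-Based Extremum Seeking with Bounded Update Rates for Smooth Strongly Convex Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton-based extremum seeking schemes estimate the Hessian of the unknown map and invert it with a filter. We show that for smooth static maps measured without noise neither step is necessary, even under prescribed bounds on the update rates. Our laws are memoryless: the update is a smooth function of time and of the present cost value. Given bounds on the derivatives of the map, such laws approximate, away from critical points and without loss of speed, every continuous feedback of finitely many derivatives that obeys the rate bounds. For strongly convex maps with known bounds on the Hessian eigenvalues, the higher derivatives and the initial error, a single law follows the saturated Newton flow to a given accuracy for all time. Its solutions converge exponentially to a periodic orbit near the extremum, and all decay rates of this orbit are as close as desired to an assigned value. The Hessian coupling and the optimal value are unrestricted. For the same maps with at least two inputs, memoryless laws also approximate every rate-bounded Lipschitz algorithm with internal states, on a finite horizon and outside a set of instances of arbitrarily small probability. This fails for one input. The constructions use very high gain, and we show that a gain exponential in the dimension is unavoidable at near-maximal speed.
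\end{abstract}

\section{Introduction}
Extremum seeking (ES) tunes the input of an unknown map from measurements of its value. The basic schemes imitate a gradient flow on average \cite{durr,gze}. Their transients therefore depend on the unknown Hessian, and in many of them the speed demanded from the actuators depends on the unknown map as well.

The bounded ES law of Scheinker and Krsti\'c \cite{sk} removes the second difficulty by placing the cost in the phase of a sinusoid. This law is \emph{memoryless}: the update depends only on time and on the present measurement. It remains a gradient method, and its analysis requires the useful motion to be slow compared with the rate bound.

Newton-based ES addresses the first difficulty \cite{moase,gkn,labar}. These schemes use additional states to estimate the Hessian or to apply its inverse. So do the schemes that maximize higher derivatives \cite{mills} or imitate adaptive optimizers \cite{rms}. Karimi, Mojiri, Ghadiri-Modarres and Mohammadpour \cite{src} recently combined bounded ES with a Hessian estimator and a Riccati filter. Their stability statement is local and assumes weak Hessian coupling. They leave strongly coupled maps and higher derivatives for future work.

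Among memoryless schemes, the closest to ours are the higher-order Lie bracket designs of Grushkovskaya and Eisa \cite{ge1,ge2}, which build on \cite{pe}. They generate linear combinations of the derivatives $\partial^lJ/\partial\theta_i^l$. They do not invert the Hessian, and their update rates grow without bound as the accuracy improves. To our knowledge, it has not been known whether a memoryless law can imitate Newton's method, with or without a rate bound.

This paper makes three contributions, all for smooth static maps and exact measurements. First, given bounds on the derivatives of the map, we show that memoryless laws approximate every continuous feedback of its derivatives up to any fixed order, away from critical points. The law obeys the same rate bounds as the feedback (Theorem~\ref{th:univ}). Second, for strongly convex maps with known derivative and convexity bounds, we obtain a semiglobal Newton-based scheme with prescribed rate bounds and no internal state. Its decay rates can be assigned to any accuracy, whatever the Hessian coupling (Theorem~\ref{th:newton}). Third, for the same maps and at least two inputs, we show that the internal states of any rate-bounded Lipschitz algorithm can be eliminated on a finite horizon, up to a small error and a small probability of failure (Theorem~\ref{th:dyn}). These are existence results, and we do not claim that the laws are practical. They replace memory by gain, and Proposition~\ref{pr:gain} shows that some such price must be paid.

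The proofs use several known ideas. Locking the cost to a ramp comes from sliding-mode ES \cite{ku,aoh}. Commutators of cost-dependent steps appear in \cite{fbe}. The combination of Lie brackets with polynomial approximation comes from ensemble control \cite{lk}. Routing paths in general position is used in \cite{shn} to approximate generalized flows.

Section~\ref{sec:mem} defines memoryless laws and proves the approximation theorem. Section~\ref{sec:newton} constructs the Newton-based scheme and analyzes its stability. Section~\ref{sec:dyn} treats algorithms with internal states. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes.

\subsection{Notation and definitions}
\begin{enumerate}
\item The input is $\theta\in\R^n$ and the measurement is $y=J(\theta)$. We write $p=\nabla J$, $H=\nabla^2J$, and $D_u$ for the derivative along $u$. For a fixed order $q$, the \emph{jet} $z=z(\theta)\in\R^d$ lists the partial derivatives of $J$ of orders $1,\dots,q$. We also use $p$ and $H$ for the corresponding parts of a point of $\R^d$.
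\item The rate bounds $v_1,\dots,v_n>0$ are given. We put $\|u\|_v=\max_i|u_i|/v_i$, $U=\{u:\|u\|_v\le1\}$ and $V=\|v\|$, where $\|\cdot\|$ is the Euclidean or operator norm. The set $\mathcal E\subset U$ consists of the $2n$ centers of the faces of $U$.
\item A family of smooth maps $J$ is \emph{bounded} if, for each $l\ge1$, the derivatives of order $l$ are bounded uniformly in $J$ and $\theta$. The values of $J$ are not restricted.
\end{enumerate}
Bounds on a ball suffice when the trajectories stay in a smaller concentric ball. Indeed, if $a$ is the center, one can multiply $J-J(a)$ by a fixed cutoff function and add $J(a)$ back. We use this without further comment.

\section{Memoryless Extremum Seeking with Bounded Update Rate}\label{sec:mem}
\subsection{Introduction to the Existing Methods}
The law of \cite{sk} is
\begin{equation}
\dot\theta_i=\sqrt{\alpha_i\omega_i}\cos(\omega_it+\mu_iy),\qquad i=1,\dots,n.
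\label{eq:sk}
\end{equation}
In \cite{src} the vector $\mu$ is replaced by $\Gamma\mu$, where $\Gamma$ estimates $H^{-1}$. At $\Gamma=H^{-1}$, the averaged error equation derived there, before the coupling assumption is used, is
\begin{equation}
\dot{\tilde\theta}=-\tfrac12\operatorname{diag}\big(\alpha_i(H^{-1}\mu)_i\big)H\tilde\theta .
\label{eq:src}
\end{equation}
A diagonal factor cannot cancel a coupled Hessian. We therefore return to the structure of \eqref{eq:sk} and change only the function on its right-hand side.

\begin{definition}
A \emph{memoryless law} is an equation
\begin{equation}
\dot\theta=F(t,J(\theta)),
\label{eq:law}
\end{equation}
where $F:\R^2\to U$ is smooth, is periodic in $t$, and has bounded derivatives of each order.
\end{definition}
Thus $|\dot\theta_i|\le v_i$ for every map. The law has no access to $\theta$ or to past measurements.

We assemble laws from pieces. A \emph{maneuver} of duration $\tau$ is a function $F:[0,\tau]\times\R\to U$ that is smooth, with bounded derivatives, on each of finitely many strips $[t_i,t_{i+1}]\times\R$. We denote it by its end map $\theta(0)\mapsto\theta(\tau)$ under \eqref{eq:law}. The end map depends on $J$, but $F$ does not. Three operations are available.
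\begin{enumerate}
\item Concatenation composes the end maps.
\item The reversal $-F(\tau-t,y)$ has the inverse end map.
\item A maneuver can be \emph{slowed} to any duration $\tau'>\tau$ without changing its paths. Take a smooth map $\varsigma$ of $[0,\tau']$ onto $[0,\tau]$ with $0\le\varsigma'\le1$ that rests for a positive time at every $t_i$, including $0$ and $\tau$, and use $\varsigma'(t)F(\varsigma(t),y)$.
\end{enumerate}
A slowed maneuver is smooth and vanishes near both ends. Hence a finite concatenation of slowed maneuvers, repeated periodically, is a memoryless law.

\subsection{Access to Higher Derivatives}
A \emph{field} is an $\R^n$-valued polynomial in $\sin J$, $\cos J$ and the derivatives of $J$ of positive order. Fields are closed under the bracket $[X,Y]=DY\,X-DX\,Y$. A field $X$ is \emph{feasible} if there are maneuvers $W^\gamma$, whose durations tend to zero as $\gamma\downarrow0$, such that
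\begin{equation}
W^\gamma=\id+\gamma X+o(\gamma)
\label{eq:feas}
\end{equation}
in every $C^l$ norm, uniformly over every bounded family. The duration may be much longer than $\gamma$.

\begin{lemma}\label{lem:lie}
The feasible fields form a Lie algebra. It contains $f(J)u$ for every trigonometric polynomial $f$ and every $u\in\R^n$.
\end{lemma}
\begin{proof}
The time-$\gamma$ flow of $f(J)u$ is the end map of a maneuver of duration $O(\gamma)$. Sums are obtained by concatenation, positive multiples by rescaling $\gamma$, and negatives by reversal. For a bracket, put $h=\sqrt\gamma$ and take maneuvers $A=\id+a$ and $B=\id+b$ with $a=hX+o(h)$ and $b=hY+o(h)$. In every $C^l$ norm, Taylor's formula gives
\begin{align*}
B\circ A-A\circ B&=Db\,a-Da\,b+O(h^3)\\
&=\gamma[X,Y]+o(\gamma).
\end{align*}
Since $(A\circ B)^{-1}=\id+O(h)$ in every $C^l$ norm, the maneuver $(A\circ B)^{-1}\circ B\circ A$ equals $\id+\gamma[X,Y]+o(\gamma)$.
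\end{proof}

Let $\M$ be the vector space of fields $X$ that involve only derivatives of positive order and for which $f(J)X$ is feasible for every trigonometric polynomial $f$. It contains the constant vectors. Define
\[
X*Y=(p\cdot X)Y+(p\cdot Y)X .
\]

\begin{lemma}\label{lem:alg}
(a) If $X,Y\in\M$, then $X*Y\in\M$. Consequently the functions $p\cdot X$, $X\in\M$, form an algebra.

(b) If $u\in\R^n$, $P$ is scalar and $Pu\in\M$, then $(D_uP)u\in\M$.

(c) Let $Z\subset\R^d$ be compact, with $p\ne0$ on $Z$. The functions $p\cdot X$, where $X\in\M$ depends only on $z$, are dense in $C(Z)$.
\end{lemma}
\begin{proof}
(a) For trigonometric polynomials $f,g$ evaluated at $J$, the product rule gives
\[
[Y,fgX]-[fY,gX]=f'g\,(X*Y).
\]
Adding the cases $(f,g)=(\sin,h\cos)$ and $(\cos,-h\sin)$ shows that $h(J)\,X*Y$ is feasible for every trigonometric polynomial $h$. Also $p\cdot(X*Y)=2(p\cdot X)(p\cdot Y)$.

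(b) This follows from (a) and the identity
\[
[u,fPu]=\tfrac12f'\,u*(Pu)+f\,(D_uP)u .
\]

(c) We have $(D_uJ)u=\frac12u*u\in\M$, so $(D_u^lJ)u\in\M$ for all $l\ge1$ by (b). The functions in question thus form an algebra containing $p\cdot u$ and $(p\cdot u)D_u^lJ$ for all $u$ and all $l\le q$. It vanishes at no point of $Z$. Its values at a point determine $p$, then $D_u^lJ$ for the dense set of $u$ with $p\cdot u\ne0$, and hence $z$. The Stone--Weierstrass theorem applies.
\end{proof}

\subsection{Approximation Analysis}
The maneuvers \eqref{eq:feas} spend almost all of the available speed on oscillation. To avoid this loss, we encode the desired velocity in the measured value. Each velocity is assigned thin strips in the $(t,y)$ plane, and a trajectory inside a strip moves with that velocity. Strips with different slopes cross, and the slow maneuvers are needed only at the crossings.

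\begin{theorem}\label{th:univ}
Consider a bounded family of maps, a continuous function $\Phi:\R^d\to U$, and $\eps,r>0$. For every sufficiently small $T>0$ there is a slowed maneuver $W$ of duration $T$ such that, for every map in the family,
\begin{equation}
\|W(\theta)-\theta-T\Phi(z(\theta))\|\le\eps T\quad\text{if }\|p(\theta)\|\ge r.
\label{eq:step}
\end{equation}
Moreover, for each such $T$ there are $C,\varrho>0$ such that, for every sufficiently small $\gamma>0$, the maneuver can be chosen to satisfy also
\begin{equation}
\begin{aligned}
\|W(\theta)-\theta\|&\le C\gamma,\\
\|DW(\theta)-I\|&\le C(\|p(\theta)\|+\gamma)
\end{aligned}
\qquad\text{if }\|p(\theta)\|\le\varrho.
\label{eq:idle}
\end{equation}
\end{theorem}
\begin{proof}
Fix $\eta\in(0,\frac12)$. We prove \eqref{eq:step} with error $O(\eta)T$, where the implied constant depends only on $V$.

\emph{Step 1: cells.} Let $Z\subset\{\|p\|\ge r\}$ be a compact set containing all jets of the family with $\|p\|\ge r$. Put $b=r\min_iv_i/(2\sqrt n)$. At each point of $Z$, some $e\in\mathcal E$ has $p\cdot e\ge2b$. By uniform continuity there is $h>0$ with the following property. For each cube of side at most $h$ that meets $Z$, there are $e\in\mathcal E$, $u\in(1-\eta)U$ and an open interval of numbers $\rho$ such that, throughout the cube,
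\begin{equation}
p\cdot e\ge b,\quad \|\Phi-u\|\le2\eta V,\quad |p\cdot u-\rho|\le\eta b/2 .
\label{eq:cell}
\end{equation}

Fix an integer $K\ge d/\eta$. For $\kappa=1,\dots,K$, grid $\kappa$ consists of the hyperplanes $z_i\in h(\Z+\kappa/K)$, $1\le i\le d$. The points at distance at least $h/(4K)$ from this grid form disjoint closed cubes. Those that meet $Z$ are its \emph{cells}. Any point is at distance less than $h/(2K)$ from at most $d$ grids.

Let $T$ be so small that a jet moves by at most $h/(4K)$ in time $T$ when $\dot\theta\in U$. Then, for all but $d\le\eta K$ of the grids, a jet starting in $Z$ stays in one cell during $[0,T]$. The maneuver will have one part of duration $T/K$ for each grid.

Fix a grid, with cells $Z_1,\dots,Z_M$ and data $(e_j,u_j,\rho_j)$ as in \eqref{eq:cell}. Say that a trajectory has \emph{type} $j$ if its jet stays in $Z_j$. It suffices to construct a part that displaces every trajectory of type $j$ by
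\begin{equation}
(T/K)(u_j+O(\eta)).
\label{eq:part}
\end{equation}

\emph{Step 2: runs.} Put $N=\lceil1/\eta\rceil$ and $\tau=(1-\eta)T/(KN)$. Choose the $\rho_j$ to be distinct fractions with odd numerators and a common denominator. They are nonzero, and there are arbitrarily small $\delta>0$ with
\[
\rho_j\tau\in\delta(\Z+\tfrac12)\quad\text{for all }j.
\]
Fix such a $\delta$ with $2\delta/b\le\eta\tau/2$. Consider the lines
\[
\ell(t)=c+\rho_jt,\qquad c\in\tfrac\delta2\Z,\quad 0\le t\le\tau .
\]
A line is \emph{forward} if $c\in\delta\Z$ and \emph{backward} otherwise. Forward lines end in $\delta(\Z+\frac12)$. Every point of $\delta\Z$ is the end of a backward line of each slope.

The lines cross at finitely many times. For small $\gamma>0$, the points of $[0,\tau]$ within $\gamma$ of a crossing time or an endpoint form disjoint intervals, called \emph{gaps}. Let $\Delta\in(0,1]$ be a lower bound for $|\rho_i-\rho_j|$, $i\ne j$, and put $w=\Delta\gamma/8$. For small $\gamma$, any two lines are at least $8w$ apart outside the gaps.

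Take a smooth $\varphi:\R\to[0,1]$, supported in $(-3,3)$ and equal to $1$ on $[-2,2]$. Take a smooth $\chi:\R\to[-1,1]$ with $\chi(x)=\operatorname{sgn}x$ for $|x|\ge1$. Outside the gaps, within $3w$ of a line $\ell$ of slope $\rho_j$, set
\begin{equation}
F(t,y)=\varphi(x)\big(u_j\mp\eta\chi(x)e_j\big),\quad x=\frac{y-\ell(t)}w,
\label{eq:strip}
\end{equation}
with the upper sign for forward lines. Set $F=0$ away from the lines. These values lie in $U$.

By Lemma~\ref{lem:alg}(c), some $X\in\M$ satisfies $|p\cdot X-\rho_j|\le\Delta/32$ on $Z_j$ for every $j$. Replace each gap, of length $g\le2\gamma$, by the maneuver $W^g$ of \eqref{eq:feas} for $X$. The result is a \emph{run}. Its duration tends to $\tau$ as $\gamma\to0$. Outside the gaps we keep using the original time variable.

Consider a trajectory of type $j$ and a line $\ell$ of slope $\rho_j$. Across a gap, $y$ changes by $g\,p\cdot X+o(\gamma)$ and $\ell$ changes by $g\rho_j$. So $y-\ell$ changes by at most $\Delta\gamma/16+o(\gamma)\le w$.

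Between gaps, suppose that $w\le|y-\ell|\le2w$. By \eqref{eq:cell} and \eqref{eq:strip}, $|y-\ell|$ then decreases at rate at least $\eta b/2$ if $\ell$ is forward. It does so in reversed time if $\ell$ is backward. The intervals between gaps are longer than $2w/(\eta b)$ for small $\gamma$. Hence, in the appropriate direction of time, an error of at most $2w$ stays at most $2w$ on such an interval and is at most $w$ at its other end.

Call the run \emph{good} for this trajectory if, outside the gaps, $y$ stays within $2w$ of a line of slope $\rho_j$. We have shown:
\begin{enumerate}
\item[(R1)] If $y$ starts within $w$ of $\delta\Z$, the run is good and $y$ ends within $2w$ of $\delta(\Z+\frac12)$, hence farther than $w$ from $\delta\Z$.
\item[(R2)] If $y$ ends within $w$ of $\delta\Z$, the run is good.
\end{enumerate}
For small $\gamma$, a good run displaces $\theta$ by $\tau(u_j+O(\eta))$.

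\emph{Step 3: sweeps.} Let $G:\R\to U$ be smooth, be supported in $(-1,1)$, and take every value in $\mathcal E$. A \emph{sweep} is the maneuver
\[
F(t,y)=\sum_{c\in\delta\Z}G\Big(\frac{y+bt/2-c}{w}\Big),\qquad0\le t\le\frac{2\delta}b .
\]
Suppose a trajectory of type $j$ starts with $c-\delta+w<y<c-w$, where $c\in\delta\Z$. The variable $\zeta=y+bt/2$ increases at rate $b/2$ until it reaches $c-w$, which happens before the sweep ends. At that level $\dot\zeta>0$. At a level in $(c-w,c+w)$ where $F=-e_j$, we have $\dot\zeta\le-b/2$. So $\zeta$ remains between these two levels, and the final value $y=\zeta-\delta$ is within $w$ of $\delta\Z$.

The part consists of $N$ runs, each followed by a sweep. For small $\gamma$ its duration is less than $T/K$, and we slow it to $T/K$. By (R2), every run that ends within $w$ of $\delta\Z$ is good. After the first run that does not, the sweep brings $y$ within $w$ of $\delta\Z$. By (R1) and induction, all later runs are then good. Thus at most one of the $N$ runs is not good. This proves \eqref{eq:part}, and hence \eqref{eq:step}.

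\emph{Step 4: small gradients.} Now fix everything except $\gamma$, and ignore the slowing, which does not affect end maps. The maneuver has a fixed number of pieces. A gap piece is $\id+O(\gamma)$ in $C^1$. In any other piece, $\|\partial_yF\|=O(1/\gamma)$, and $F$ vanishes outside strips of width $6w$ around lines whose slopes have modulus at least some $\rho_0>0$. A trajectory meets a bounded number of these strips.

While $V\|p\|\le\rho_0/2$, each $y-\ell$ is monotone with speed at least $\rho_0/2$. The total time spent in the strips is then $O(\gamma)$, so $\theta$ and $p$ change by $O(\gamma)$. If initially $\|p\|\le\varrho:=\rho_0/(4V)$ and $\gamma$ is small, this condition therefore persists through all such pieces. The variational equation has coefficient matrix $\partial_yF\,p^T$, whose norm has integral $O(\|p(\theta)\|+\gamma)$. Composing the pieces gives \eqref{eq:idle}.
\end{proof}

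\begin{corollary}\label{cor:track}
Consider a bounded family and $\eps,r>0$. Let $\Psi:[0,t_f]\times\R^d\to U$ be Lipschitz on each of finitely many strips $[t_i,t_{i+1}]\times\R^d$. There is a memoryless law with the following property. For every map in the family and every solution of $\dot{\bar\theta}=\Psi(t,z(\bar\theta))$ along which $\|p\|\ge2r$, the solution of \eqref{eq:law} with $\theta(0)=\bar\theta(0)$ satisfies $\|\theta-\bar\theta\|\le\eps$ on $[0,t_f]$.
\end{corollary}
\begin{proof}
Freeze the time argument of $\Psi$ on each interval of a fine partition, and fill that interval with repetitions of a maneuver from Theorem~\ref{th:univ}. While $\|p\|\ge r$, this is an Euler scheme whose error per unit time is as small as we wish. Gronwall's inequality keeps $\theta$ close to $\bar\theta$, which in turn keeps $\|p\|\ge r$.
\end{proof}

For example, let $n=1$. The Newton flow $\dot\theta=-kJ^{(l+1)}/J^{(l+2)}$ seeks an extremum of the derivative $J^{(l)}$, as in \cite{mills}. Corollary~\ref{cor:track} applies to its saturated version wherever $J'$ and $J^{(l+2)}$ are bounded away from zero.

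\section{Multivariable Newton-Based Extremum Seeking without Hessian Estimation}\label{sec:newton}
We consider minimization. For maximization, replace $y$ by $-y$.

\begin{assumption}\label{as}
Constants $0<m\le L$ and $\beta_3,\beta_4,\dots$ are given. The map $J$ is smooth, its Hessian lies everywhere in $\mathcal H=\{H=H^T:mI\preceq H\preceq LI\}$, and $\|\nabla^lJ\|\le\beta_l$ for $l\ge3$.
\end{assumption}

Let $\theta^*$ be the minimizer and $B(s)$ the closed ball of radius $s$ around it. Then $m\|\theta-\theta^*\|\le\|p\|\le L\|\theta-\theta^*\|$. All estimates below are uniform over the maps satisfying Assumption~\ref{as}.

\subsection{Proposed Approach}
For an assigned rate $k>0$, the target is the saturated Newton flow
\begin{equation}
\dot{\bar\theta}=-\lambda H^{-1}p,\qquad\lambda=\frac k{\max\{1,k\|H^{-1}p\|_v\}} .
\label{eq:newton}
\end{equation}
Its velocity lies in $U$, and $\dot p=-\lambda p$ along its solutions.

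Theorem~\ref{th:univ} reproduces \eqref{eq:newton} except near $\theta^*$, which is where the decay rates are decided. Each period of the proposed law therefore has two stages.
\begin{enumerate}
\item A long \emph{cruise} repeats the maneuver of Theorem~\ref{th:univ}.
\item A short \emph{burst} contracts a small ball around $\theta^*$ by nearly the same known factor in all directions. It also moves this ball temporarily into the region where, by \eqref{eq:idle}, the cruise has almost no effect.
\end{enumerate}

\subsection{Hessian Compensation}
The burst is built from the following maneuvers.

\begin{lemma}\label{lem:half}
For every $\sigma\in(0,\frac1{15}]$ there are $C_0,s_0>0$ and maneuvers $A_s$ of duration $C_0s$, $0<s\le s_0$, such that under Assumption~\ref{as}
\[
A_s(B(s))\subset B(s/2),\qquad\|DA_s-\tfrac13I\|\le\sigma\ \text{ on }B(s).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a Newton field for quadratic maps.} Direct expansion gives
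\[
(p\cdot X)^2Y=\tfrac34\,Y*(X*X)-\tfrac12\,X*(X*Y).
\]
By polarization and Lemma~\ref{lem:alg}(a), it follows that $a_1\cdots a_l\,u\in\M$ whenever $l\ge2$, $u\in\R^n$ and $a_i=p\cdot X_i$ with $X_i\in\M$.

Fix $u\neq0$, and take each $a_i$ of the form $p\cdot g$ or $(p\cdot g)(g^THg)$ with $g\in\R^n$. Apply Lemma~\ref{lem:alg}(b) $l$ times. On quadratic maps $D_up=Hu$ and $D_uH=0$, so the resulting element of $\M$ reduces on them to $l!\,(\prod_iD_ua_i)\,u$. Each factor has the form
\[
g^THu\qquad\text{or}\qquad(g^THu)(g^THg).
\]
The products of at least two such factors span an algebra of functions on $\mathcal H$. It contains the positive function $(u^THu)^2$. Its values at $H$ determine $u^THu$, then each single factor, and then $g^THg$ for a dense set of $g$. So it separates points and is dense in $C(\mathcal H)$.

If $X\in\M$ reduces to $P(H)u$ on quadratic maps, then $u*X$ reduces to $2P(H)uu^Tp$. Finitely many matrices $uu^T$ form a basis of the symmetric matrices, and the coordinates of $H^{-1}$ in this basis are continuous on $\mathcal H$. Hence some $X\in\M$ reduces on quadratic maps to $-Q(H)p$, where
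\[
\|Q(H)H-I\|\le\sigma/8\quad\text{on }\mathcal H .
\]

\emph{Step 2: rescaling.} For $s\le1$, the map $J_s(x)=s^{-2}J(\theta^*+sx)$ satisfies Assumption~\ref{as}, and its derivatives of order at least three are $O(s)$. For this map, on the unit ball,
\[
X=-Q(H^*)H^*x+O(s)\quad\text{in }C^1,\qquad H^*=H(\theta^*).
\]
Let $W=W^\gamma$ be the maneuver \eqref{eq:feas} for $X$, with $\gamma=(\ln3)/N$. For a large integer $N$ and all small $s$, we have $|(1-\gamma)^N-\frac13|\le\sigma/4$ and, on the unit ball,
\[
\|DW-(1-\gamma)I\|\le\sigma\gamma/2,\qquad\|W(0)\|\le\sigma\gamma/2 .
\]
So $W$ maps the unit ball into itself, with $\|DW\|\le1$. Since $N\sigma\gamma/2<3\sigma/4$, its $N$-th iterate $A$ satisfies $\|DA-\frac13I\|\le\sigma$ and $\|A(0)\|\le\sigma$. The image of the unit ball lies within $\frac13+2\sigma<\frac12$ of the origin.

Let $F$ be the maneuver with end map $A$, and let $C_0$ be its duration. Define $A_s$ by $F(t/s,y/s^2)$. This function takes values in $U$, and it acts on $x=(\theta-\theta^*)/s$ exactly as $F$ does for the map $J_s$.
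\end{proof}

\subsection{Stability Analysis}
\begin{theorem}\label{th:newton}
Let the rate bounds $v_i$, the constants of Assumption~\ref{as}, a radius $R>0$, a rate $k>0$ and $\eps\in(0,k)$ be given. There are a memoryless law and a constant $C$ such that the following hold for every map satisfying Assumption~\ref{as}.
\begin{enumerate}
\item[(i)] For every $t_0$ and every $\theta(t_0)=\bar\theta(t_0)\in B(R)$, the solutions of \eqref{eq:law} and \eqref{eq:newton} satisfy
\[
\|\theta(t)-\bar\theta(t)\|\le\eps\quad\text{for all }t\ge t_0 .
\]
\item[(ii)] There is a periodic solution $\theta^\pi$ in $B(\eps)$. All of its Floquet exponents have real part in $[-k-\eps,-k+\eps]$.
\item[(iii)] Every solution in (i) satisfies
\[
\|\theta(t)-\theta^\pi(t)\|\le Ce^{-(k-\eps)(t-t_0)}\|\theta(t_0)-\theta^\pi(t_0)\| .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
On $\Omega=\{\theta:\|p\|\le LR+1\}$, the field \eqref{eq:newton} is uniformly Lipschitz and $\lambda\ge\lambda_0$ for some $\lambda_0>0$. Fix $t_f>0$ with $LRe^{-\lambda_0t_f}\le m\eps/8$. Fix $\sigma\le\frac1{15}$ with
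\begin{equation}
k\,|\ln(1\pm3\sigma)|\le\tfrac\eps2\ln3,
\label{eq:sigma}
\end{equation}
and take $C_0$ and $A_s$ from Lemma~\ref{lem:half}. The remaining parameters are chosen in the order $s$, $N$, $\eps_1$, $T$, $\nu$, $\gamma$. The smallness required of $s$ arises in Step 2 and does not depend on the later choices.

\emph{Step 1: the law.} Put $r=ms/4$, $s_1=2^{-N}s$ and $\Pi=(N\ln3)/k$. Define
\begin{align*}
A&=A_{2s_1}\circ\dots\circ A_{s/2}\circ A_s&&(N\text{ factors}),\\
Y&=A_{2^{1-\nu}s_1}\circ\dots\circ A_{s_1/2}\circ A_{s_1}&&(\nu\text{ factors}).
\end{align*}
Then $A(B(s))\subset B(s_1)$ and $Y(B(s_1))\subset B(2^{-\nu}s_1)$. Their durations are less than $2C_0s$ and $2C_0s_1$, whatever $N$ and $\nu$ are.

The burst performs $Y^{-1}$, then $A$, then $Y$, and is slowed to duration $7C_0s$. The cruise has duration $\Pi_c=\Pi-7C_0s$. The law alternates the two, so it has period $\Pi$. Take $N$ so large that
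\begin{equation}
\begin{gathered}
\Pi_c>t_f,\qquad(LR+1)e^{-\lambda_0\Pi_c/2}\le2r,\\
2VC_0s_1\le s/2,\qquad\ln2\le\eps\Pi/2 .
\end{gathered}
\label{eq:N}
\end{equation}

Let $\Phi$ be the field \eqref{eq:newton}, extended to all second-order jets by projecting $H$ onto $\mathcal H$. The cruise consists of \emph{steps} of duration $T$, where $\Pi_c/T$ is an integer. Each step is the maneuver of Theorem~\ref{th:univ} for $\Phi$, with accuracy $\eps_1$, threshold $r$ and parameter $\gamma$.

A step starting in $\Omega$ with $\|p\|\ge r$ changes $p$ to $p^+=(1-\lambda T)p+O(\eps_1T+T^2)$. Any step changes $p$ by at most $LVT$. So we can choose $\eps_1,T\le s$ such that, on $\Omega$,
\begin{equation}
\|p^+\|\le\max\{(1-\lambda_0T/2)\|p\|,\,2r\}.
\label{eq:dec}
\end{equation}
By \eqref{eq:N}, a complete cruise maps $\Omega$ into $\{\|p\|\le2r\}\subset B(s/2)$.

\emph{Step 2: proof of (i).} In this step the implied constants depend only on the data of the theorem, $t_f$ and $C_0$. A burst or an incomplete step changes $\theta$ and $p$ by $O(s)$. A time interval that contains no complete cruise meets at most one burst, and a complete cruise ends with $\|p\|\le2r$. Together with \eqref{eq:dec}, this gives
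\begin{equation}
\|p(\theta(t))\|\le\|p(\theta(t'))\|+O(s),\qquad t\ge t'\ge t_0,
\label{eq:mono}
\end{equation}
as long as the solution is in $\Omega$. For small $s$ it therefore never leaves $\Omega$.

Let $t'$ be the first time at which $\|p(\theta)\|\le r$, or $t_0+t_f$ if that is earlier. The interval $[t_0,t']$ meets at most one burst. On this interval \eqref{eq:step} gives
\[
\theta(t)=\theta(t_0)+\int_{t_0}^t\Phi(z(\theta(\tau)))\,d\tau+O(s),
\]
so $\|\theta-\bar\theta\|=O(s)$ by Gronwall's inequality. At time $t'$, the gradients at $\theta$ and $\bar\theta$ therefore both have norm at most $m\eps/8+O(s)$. They keep a bound of this form afterwards, by \eqref{eq:mono} and because $\|p(\bar\theta)\|$ does not increase. For small $s$, both solutions remain in $B(\eps/2)$ after $t'$. This proves (i). We also take $s\le R$ so small that, by \eqref{eq:mono}, solutions starting in $B(s)$ stay in $B(\eps)$.

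\emph{Step 3: proof of (ii) and (iii).} Observe the solution once per period, at the instant between $A$ and $Y$. If $W_c$ is the end map of the cruise, the period map is
\[
P=A\circ S,\qquad S=Y^{-1}\circ W_c\circ Y .
\]
A complete cruise ends in $B(s/2)$. By \eqref{eq:N}, $Y^{-1}$ then leaves the solution in $B(s)$, and $A$ brings it into $B(s_1)$. Thus every solution in (i) is observed in $B(s_1)$ within two periods. Likewise $S(B(s_1))\subset B(s)$ and $P(B(s_1))\subset B(s_1)$.

Let $\theta\in B(s_1)$. The gradient at $Y(\theta)$ has norm at most $L2^{-\nu}s_1$, and the number of steps in a cruise is fixed. For large $\nu$ and small $\gamma$, repeated use of \eqref{eq:idle} gives, at the point $Y(\theta)$,
\[
\|W_c-\id\|\le C_1\gamma,\qquad\|DW_c-I\|\le C_1(2^{-\nu}+\gamma),
\]
with $C_1$ independent of $\nu$ and $\gamma$. By Lemma~\ref{lem:half},
\[
\|DY(\theta)\|\,\|DY(\theta)^{-1}\|\le\Big(\frac{1+3\sigma}{1-3\sigma}\Big)^\nu\le(3/2)^\nu .
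\]
The maneuver $Y$ does not depend on $\gamma$, and $D(Y^{-1})$ is Lipschitz on $B(s)$, uniformly in $J$. The chain rule now yields
\[
\|DS(\theta)-I\|\le C_1(3/4)^\nu+C_\nu\gamma,
\]
where $C_\nu$ is independent of $\gamma$. Choose $\nu$, and then $\gamma$, to make this at most $\frac12$.

On $B(s_1)$, all singular values of $DP$ then lie between $\frac12(\frac13-\sigma)^N$ and $2(\frac13+\sigma)^N$. By \eqref{eq:sigma} and \eqref{eq:N}, they lie in
\[
\big[e^{-(k+\eps)\Pi},\ e^{-(k-\eps)\Pi}\big].
\]
So $P$ is a contraction of $B(s_1)$, and its fixed point gives $\theta^\pi$. The moduli of the Floquet multipliers lie between the extreme singular values, which proves (ii). Finally, the flow over at most two periods is uniformly Lipschitz. Combined with the contraction, this proves (iii).
\end{proof}

The constant $C$ is large, because near $\theta^\pi$ the contraction acts only once per period. The transient at distances larger than $\eps$ is described by (i).

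\section{Algorithms with Internal States}\label{sec:dyn}
\subsection{Elimination of the States}
Momentum methods, adaptive gains and Riccati filters, when supplied with exact derivatives, have the form
\begin{equation}
\dot{\bar\theta}=\Phi(z(\bar\theta),\xi),\quad\dot\xi=\Xi(z(\bar\theta),\xi),\quad\xi(0)=\xi_0,
\label{eq:dyn}
\end{equation}
with a finite-dimensional state $\xi$. We show that this state can be stored in the fine position of $\theta$. Maps are given the topology of locally uniform convergence of all derivatives.

\begin{theorem}\label{th:dyn}
Let $n\ge2$. Let $\Phi$ and $\Xi$ be globally Lipschitz, with $\Phi$ taking values in $U$. Let $\mathbb P$ be a Borel probability on pairs $(J,\theta_0)$ that satisfy Assumption~\ref{as} and $0<\|\theta_0-\theta^*\|\le R$. For all $t_f,\eps>0$ there is a memoryless law such that the solutions of \eqref{eq:law} and \eqref{eq:dyn} starting at $\theta_0$ satisfy
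\[
\mathbb P\Big(\max_{0\le t\le t_f}\|\theta(t)-\bar\theta(t)\|\le\eps\Big)\ge1-\eps .
\]
\end{theorem}
\begin{proof}
We may assume $q\ge2$. We construct a feedback $\Psi(t,z)$ and apply Corollary~\ref{cor:track}. The map $\nabla J$ is a diffeomorphism of $\R^n$, and the velocity $H^{-1}g$ produces $\dot p=g$. Put $h=t_f/N$ for a large integer $N$. Implied constants do not depend on $N$.

\emph{Step 1: a tree of paths.} For each time $ih$, $1\le i\le N$, we define finitely many nodes $a$. They have distinct positions $p_a\in\R^n\setminus\{0\}$ and labels $\xi_a$. Outside an event of probability $i\eps/N$, each pair $(J,\theta_0)$ is assigned a node, and we put $\hat\theta(ih)=(\nabla J)^{-1}(p_a)$.

For $i=1$, choose finitely many disjoint closed cubes of diameter at most $h^2$ that avoid $0$ and contain $\nabla J(\theta_0)$ with probability at least $1-\eps/N$. Their centers are the nodes, all labeled $\xi_0$.

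Given the nodes at time $ih$, choose finitely many disjoint compact sets $c\subset\R^d$, of diameter at most $h$ and with $H\in\mathcal H$ on them, that contain $z(\hat\theta(ih))$ except with further probability $\eps/N$. Pick $z_c\in c$, with Hessian part $H_c$. Each pair $(a,c)$ becomes a node at the next time, with
\begin{gather*}
\xi_{ac}=\xi_a+h\,\Xi(z_c,\xi_a),\qquad p_{ac}=p_a+hg_{ac},\\
\|g_{ac}-(1-\sqrt h)H_c\Phi(z_c,\xi_a)\|\le h .
\end{gather*}
We choose the vectors $g_{ac}$ one at a time so that the paths $\ell_{ac}(t)=p_a+(t-ih)g_{ac}$ avoid $0$ and no two of them meet at a time in $(ih,(i+1)h]$. Each forbidden event confines $g_{ac}$ to a line. The choice is therefore possible when $n\ge2$.

An instance at node $a$ with jet in $c$ is assigned to $(a,c)$. On the intervening interval we set $\hat\theta(t)=(\nabla J)^{-1}(\ell_{ac}(t))$.

\emph{Step 2: the feedback.} The velocity $H^{-1}g_{ac}$ of $\hat\theta$ is bounded. So for some constant $C_2$, the point $(t,z(\hat\theta(t)))$ lies in the compact set
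\begin{align*}
E_{ac}=\{(t,z):\ &ih\le t\le(i+1)h,\ p=\ell_{ac}(t),\\
&H\in\mathcal H,\ \operatorname{dist}(z,c)\le C_2(t-ih)\}.
\end{align*}
For fixed $i$, these sets are pairwise disjoint. At $t>ih$ the paths differ, and at $t=ih$ either the positions $p_a$ or the sets $c$ differ. On $E_{ac}$,
\[
H^{-1}g_{ac}=(1-\sqrt h)\Phi(z_c,\xi_a)+O(h),
\]
which lies in the interior of $U$ for small $h$. Cutoff functions give a smooth, compactly supported $\Psi$ on this time strip, with values in $U$, that equals $H^{-1}g_{ac}$ on each $E_{ac}$.

Thus $\hat\theta$ solves $\dot\theta=\Psi(t,z(\theta))$ on $[h,t_f]$, and its gradient is uniformly bounded away from zero. The points $\hat\theta(ih)$ and their labels form an Euler scheme for \eqref{eq:dyn}, with initial error $O(h)$ and error $O(h^{3/2})$ per step. Hence $\|\hat\theta-\bar\theta\|=O(\sqrt h)$. Fix a small $h$ for which this error and $2Vh$ are at most $\eps/4$.

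\emph{Step 3: the first interval.} On $[0,h]$, when $p$ is in the cube with center $p_a$, let $\Psi$ be the field \eqref{eq:newton} with $p-p_a$ in place of $p$ and a large $k$. Extend it by cutoffs and by projection of $H$ onto $\mathcal H$. Then $p$ moves straight toward $p_a$, stays in the cube, and has speed at least
\[
\min\{k\|p-p_a\|,\ m\min_iv_i\}.
\]
It starts within $h^2$ of $p_a$. So for large $k$, the solution from $\theta_0$ is as close as we wish to $\hat\theta(h)$ at time $h$.

On $[h,t_f]$ the feedback is Lipschitz and independent of $k$, so the solution remains as close as we wish to $\hat\theta$. For large $k$ it is therefore within $\eps/2$ of $\bar\theta$ on $[0,t_f]$, with gradient uniformly bounded away from zero. Corollary~\ref{cor:track} completes the proof.
\end{proof}

Neither the condition $n\ge2$ nor the exceptional set can be removed. Take $J=\frac12\theta_1^2+2\sum_{i>1}\theta_i^2$, $\Xi=-p$ and $\xi_0=0$, and let $\Phi$ be the projection of $\xi$ onto $U$. Near the origin, the map $\theta_0\mapsto\bar\theta(\pi)$ is the reflection in the first coordinate, which has degree $-1$. The flow maps of \eqref{eq:law} have positive Jacobian, so they cannot approximate it uniformly on a sphere around the origin. For $n=1$ they are increasing, so the conclusion fails for the uniform distribution on two points $\pm\theta_0$.

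\subsection{The Gain Required}
\begin{proposition}\label{pr:gain}
Let all $v_i=1$, and let a memoryless law satisfy $|\partial_yF_i|\le\Lambda$ for all $i$, with $\Lambda>0$. Suppose that for every map $J=\frac12\|\theta-\theta^*\|^2$ with $\theta^*\in\{-1,1\}^n$, the solution from $\theta(0)=0$ halves its distance to $\theta^*$ by time $\tau$. Then
\[
2+n\Lambda\tau(1+\tau)^2\ge e^{n/(32\tau^2)} .
\]
\end{proposition}
\begin{proof}
Up to time $\tau$, the cost lies in $[0,n(1+\tau)^2/2]$. Choose $N\le1+n\Lambda\tau(1+\tau)^2$ values $y_j$ such that every point of this interval is within $1/(4\Lambda\tau)$ of one of them. When the distance is halved, $\theta^*\cdot\theta\ge n/2$. Hence
\[
\frac n2\le\frac n4+\int_0^\tau\max\big\{0,\max_j\theta^*\cdot F(t,y_j)\big\}\,dt .
\]
Average over $\theta^*$. Each variable in the maximum is centered and sub-Gaussian with variance parameter $n$, so the maximum has mean at most $\sqrt{2n\ln(N+1)}$. This gives $\ln(N+1)\ge n/(32\tau^2)$.
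\end{proof}
At full speed the distance is halved at time $\frac12$. Any fixed fraction of full speed therefore requires a gain exponential in $n$.

\section{Example}\label{sec:ex}
We compare the schemes analytically on the quadratic map of \cite{src}, for which
\[
H=\begin{bmatrix}3&1\\1&4.5\end{bmatrix},\qquad\theta(0)-\theta^*=\begin{bmatrix}0.5\\-1\end{bmatrix}.
\]
Take $\alpha_i=0.1$, $\mu_i=0.2$ and $(\omega_1,\omega_2)=(20,30)$, so that $v=(\sqrt2,\sqrt3)$. Then $H^{-1}\mu=(0.056,0.032)$, and the averaged system \eqref{eq:src} has the unequal decay rates $0.01$ and $0.0056$. With $\mu=(0.2,1)$ we get $H^{-1}\mu=(-0.008,0.224)$, and \eqref{eq:src} has a saddle.

On any quadratic map, the flow \eqref{eq:newton} follows the straight segment to $\theta^*$. The error $\|\bar\theta-\theta^*\|_v$ decreases at unit rate until it equals $1/k$, and then decays with exponent $k$. No input within the rate bounds decreases this error faster than at unit rate. In the example it starts at $1/\sqrt3$, and for $k=100$ it reaches $0.01$ at $t\approx0.57$.

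By Theorem~\ref{th:newton}, one memoryless law with the same $v$ reproduces this transient to within $\eps$. The same law does so for every $H\in\mathcal H$ and every value of $J(\theta^*)$.

\section{Conclusion}\label{sec:con}
For smooth strongly convex static maps with known bounds and exact measurements, Newton-based ES with prescribed rate bounds needs no Hessian estimator, no Riccati filter and no weak coupling. A periodic function of time and of the measured cost yields the Newton transient and the assigned decay rates, semiglobally and to any accuracy. The underlying approximation theorem covers feedbacks of higher derivatives away from critical points. With two or more inputs it extends, in probability and on finite horizons, to algorithms with internal states.

We have not estimated the gain of our constructions. Determining the least gain that achieves Newton behavior with a given number of states, and the noise that such a scheme tolerates, remains open.

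\begin{thebibliography}{99}
\bibitem{durr} H.-B. D\"urr, M. S. Stankovi\'c, C. Ebenbauer, and K. H. Johansson, ``Lie bracket approximation of extremum seeking systems,'' \emph{Automatica}, vol. 49, 2013.
\bibitem{gze} V. Grushkovskaya, A. Zuyev, and C. Ebenbauer, ``On a class of generating vector fields for the extremum seeking problem: Lie bracket approximation and stability properties,'' \emph{Automatica}, vol. 94, 2018.
\bibitem{sk} A. Scheinker and M. Krsti\'c, ``Extremum seeking with bounded update rates,'' \emph{Systems \& Control Letters}, vol. 63, 2014.
\bibitem{moase} W. H. Moase, C. Manzie, and M. J. Brear, ``Newton-like extremum-seeking for the control of thermoacoustic instability,'' \emph{IEEE Trans. Autom. Control}, vol. 55, 2010.
\bibitem{gkn} A. Ghaffari, M. Krsti\'c, and D. Ne\v si\'c, ``Multivariable Newton-based extremum seeking,'' \emph{Automatica}, vol. 48, 2012.
\bibitem{labar} C. Labar, E. Garone, M. Kinnaert, and C. Ebenbauer, ``Newton-based extremum seeking: A second-order Lie bracket approximation approach,'' \emph{Automatica}, vol. 105, 2019.
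\bibitem{mills} G. Mills and M. Krsti\'c, ``Maximizing map sensitivity and higher derivatives via extremum seeking,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
\bibitem{rms} V. Grushkovskaya and C. Ebenbauer, ``Lie bracket approximations of RMSprop for extremum seeking control,'' arXiv:2609.06505, 2026.
\bibitem{src} F. Karimi, M. Mojiri, M. Ghadiri-Modarres, and A. Mohammadpour, ``Multivariable Newton-based extremum seeking with bounded update rates,'' arXiv:2609.28728, 2026.
\bibitem{ge1} V. Grushkovskaya and S. A. Eisa, ``Extremum seeking with exponential convergence via high-order Lie bracket approximations,'' arXiv:2605.23029, 2026.
\bibitem{ge2} V. Grushkovskaya and S. A. Eisa, ``Combining exponential and polynomial convergence rates for accelerated extremum seeking: A high-order Lie bracket approach,'' arXiv:2610.27239, 2026.
\bibitem{pe} S. Pokhrel and S. A. Eisa, ``Higher-order Lie bracket approximation and averaging of control-affine systems with application to extremum seeking,'' arXiv:2310.07092, 2023.
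\bibitem{ku} S. K. Korovin and V. I. Utkin, ``Using sliding modes in static optimization and nonlinear programming,'' \emph{Automatica}, vol. 10, 1974.
\bibitem{aoh} N. O. Aminde, T. R. Oliveira, and L. Hsu, ``Multivariable extremum seeking control for dynamic maps through sliding modes and periodic switching function,'' arXiv:2407.20805, 2024.
\bibitem{fbe} J. Feiling, M.-A. Belabbas, and C. Ebenbauer, ``Gradient approximation and multivariable derivative-free optimization based on noncommutative maps,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.
\bibitem{lk} J.-S. Li and N. Khaneja, ``Ensemble control of Bloch equations,'' \emph{IEEE Trans. Autom. Control}, vol. 54, 2009.
\bibitem{shn} A. I. Shnirelman, ``Generalized fluid flows, their approximation and applications,'' \emph{Geom. Funct. Anal.}, vol. 4, 1994.
\end{thebibliography}
\end{document}
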